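# TWO CONJUGATE DESCENT PROJECTION METHODS CONVERGE AT THE RATE exp(−Θ(√k)) ON OPEN SETS OF POSITIVE DEFINITE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Abubakar et al. proved global convergence of three conjugate descent projection methods for monotone equations. We show that for two of them, M3TCD1 and M3TCD2, with their published backtracking factor 0.9, this cannot be improved to linear convergence, even on symmetric positive definite linear systems. Let $F$ be monotone and continuously differentiable near an interior solution, where its Jacobian is symmetric positive definite with condition number at least 100. For a set of scale factors $\theta$ of lower logarithmic density above 0.81, both methods applied to $\theta F$ have error $\exp(-\Theta(\sqrt k))$ from an open set of starting points. For suitably scaled unconstrained positive definite systems with a well separated largest eigenvalue, the same holds from every starting point outside two proper affine subspaces. The third method is not covered.

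**MSC:** 65H10; 65K05; 90C56

**Keywords:** Nonlinear monotone equations, Conjugate descent, Projection method, Lower bound

## 1. Introduction

We study the problem
$$F(x)=0,\qquad x\in\Omega,\tag{1.1}$$
for a continuous monotone map $F:\mathbb R^n\to\mathbb R^n$ and a closed convex set $\Omega$. Methods based on the hyperplane projection of Solodov and Svaiter [2] compute
$$z_k=x_k+\alpha_kd_k,\qquad x_{k+1}=P_\Omega\Big[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\Big].\tag{1.2}$$
The step $\alpha_k$ is the largest member of the grid $\{\gamma\rho^i:i\ge0\}$ that passes a test. Zhang and Zhou [3] use
$$-F(z_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2,\tag{1.3}$$
whereas Li and Li [4] use
$$-F(z_k)^Td_k\ge\sigma\alpha_k\|F(z_k)\|\|d_k\|^2.\tag{1.4}$$

Building on Ahookhosh et al. [5] and on Papp and Rapajić [6], Abubakar et al. [1] combine (1.4) with conjugate descent (CD) directions. With $F_k=F(x_k)$ and $w_{k-1}=\alpha_{k-1}d_{k-1}$, these are
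$$d_0=-F_0,\qquad d_k=-(1+\lambda_k)F_k+\frac{\|F_k\|^2}{-d_{k-1}^TF_{k-1}}w_{k-1},\tag{1.5}$$
where
$$\lambda_k=\frac{F_k^Tw_{k-1}}{-d_{k-1}^TF_{k-1}}\ \ \text{(M3TCD1)},\qquad \lambda_k=\frac{\|F_k\|^2\|w_{k-1}\|^2}{(d_{k-1}^TF_{k-1})^2}\ \ \text{(M3TCD2)}.\tag{1.6}$$
A third choice, M3TCD3, adds $\|F_k\|^2/(d_{k-1}^TF_{k-1})^2$ to the first. The conclusion of [1] is $\liminf\|F_k\|=0$, with no rate. Its experiments use $\rho=0.9$ and favour M3TCD2.

Rates are known for neighbouring methods. Yin et al. [7] clip the factor $\|F(z_k)\|$ in (1.4) to an interval. Suppose that the lower end of this interval is positive, $F$ is Lipschitz, and a local error bound holds. Then sufficient descent directions with $\|d_k\|=O(\|F_k\|)$ give linear convergence; see Ou and Li [8] and Jin et al. [9]. The contraction factor in [9] degenerates to 1 when the lower end is zero, which is the case of (1.4). We know of no published lower bound for that case.

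We show that linear convergence is indeed lost, and that the loss survives perturbation of both the map and the starting point. For $\rho=0.9$ and any $\gamma,\sigma>0$, we prove that M3TCD1 and M3TCD2 have error exactly $\exp(-\Theta(\sqrt k))$ in the following settings.

* $F$ is Lipschitz-close, in relative terms, to a suitable large multiple of a symmetric positive definite matrix satisfying an explicit spectral condition. The starting point lies in an open cone near an interior solution (Theorem 2.7).
* The largest eigenvalue is also well separated, no eigenvalue is the reciprocal of a grid step, $F$ splits over the two spectral blocks, and the constraint is inactive. Then every starting point with an error in both blocks is slow (Theorem 2.8).

The first setting contains most large scalings of every smooth problem whose Jacobian at an interior solution is symmetric positive definite and ill-conditioned (Corollary 2.9).

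The cause is the grid. If a grid step is the exact line search step, then $F(z_k)^Td_k=0$ and (1.2) does not move. We show that such directions attract the residual. The method escapes only when (1.4) rejects that step, which takes about $\ln(1/\|x_k-x^*\|)$ iterations, and the escape sends it straight back. The CD term cannot prevent this, because in (1.5) it carries the factor $\alpha_{k-1}$, which is small when $F$ is large.

Following the spectral distribution of the residual is an idea of Akaike [10]. Li et al. [11] recently proved a result of similar form for another method: Barzilai–Borwein is not superlinear on an open set of quadratics.

Section 2 contains the analysis, Section 3 gives examples, and Section 4 concludes.

## 2. Algorithm: Stalling and convergence analysis

We analyse the following method of [1], with zero stopping tolerance.

**Algorithm 1**

**Step 0.** Choose $x_0$ and $\gamma,\sigma>0$. Put $\rho=0.9$ and $k=0$.

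**Step 1.** Stop if $F_k=0$. Otherwise form $d_k$ by (1.5), using one of the two rules (1.6) throughout.

**Step 2.** Take the largest $\alpha_k\in\{\gamma\rho^i:i\ge0\}$ satisfying (1.4).

**Step 3.** Stop if $F(z_k)=0$. Otherwise compute $x_{k+1}$ by (1.2), increase $k$ and return to Step 1.

Our assumptions are as follows.

$(A_1)$ The matrix $A$ is symmetric positive definite. Its largest eigenvalue $a$ and smallest eigenvalue $b$ satisfy $a\ge1.01$ and $a+b<10/9$. The number $h=10/9-a$ is not an eigenvalue.

$(A_2)$ For some grid step $\bar\alpha=\gamma\rho^m\le\varepsilon$, the map $G=\bar\alpha F$ satisfies
$$\|G(x)-G(y)-A(x-y)\|\le\varepsilon\|x-y\|\qquad\forall x,y\in\mathbb R^n.$$

$(A_3)$ $F(x^*)=0$, and $\Omega$ contains the closed ball with centre $x^*$ and radius $\|x_0-x^*\|$.

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $A$. They may change from line to line. The number $\varepsilon>0$ is fixed small enough, in terms of $A$ alone, for all the estimates below. In particular, $G$ is 2-Lipschitz and strongly monotone with modulus $b/2$. In proofs we take $x^*=0$.

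Put
$$\tau=a-1\in[0.01,\tfrac19),\qquad \chi=1-\rho a=\rho h\in(0,0.1).$$
Then $1-h=\frac89+\tau$ and $\chi+1.9\tau=0.1+\tau$. Decompose each vector as $u=u^++u^\circ+u^-$, according to the eigenvalue $a$, the eigenvalues in $(h,a)$, and the eigenvalues below $h$.

We rescale by setting $g_k=G(x_k)$, $v_k=-\bar\alpha d_k$ and $t_k=\alpha_k/\bar\alpha$. Then $\|g_k\|\asymp\|x_k\|$ and $z_k=x_k-t_kv_k$. The number $t_k$ is an integer power of $\rho$, and the test (1.4) becomes
$$G(x_k-tv_k)^Tv_k\ge\sigma t\|G(x_k-tv_k)\|\|v_k\|^2.\tag{2.1}$$
Finally, let $e_k=v_k-\omega g_k$, where $\omega=1$ for M3TCD1 and $\omega=1+\bar\alpha+\bar\alpha^2$ for M3TCD2.

**Lemma 2.1.** *Under $(A_1)$–$(A_3)$, the following hold while the algorithm runs.*

*(i) We have $t_k\le C$ and $x_{k+1}=x_k-\eta_kG(z_k)$, where $\eta_k=t_kG(z_k)^Tv_k/\|G(z_k)\|^2>0$. Moreover,*
$$\|x_{k+1}\|^2\le\|x_k\|^2-\|x_{k+1}-x_k\|^2.\tag{2.2}$$

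*(ii) We have $v_{k+1}=(1+\lambda_{k+1})g_{k+1}+\hat\beta_{k+1}v_k$ with $|\lambda_{k+1}|+|\hat\beta_{k+1}|\le C\varepsilon$. Both $\|v_k-g_k\|$ and $\|e_k\|$ are at most $C\varepsilon\|g_k\|$.*

*(iii) If $t_k=1$, then $\|e_{k+1}\|\le C\varepsilon(\|e_k\|+\|g_{k+1}-g_k\|)$.*

*(iv) If the run is infinite, then $x_k\to0$.*

*Proof.* Assume inductively that $\|v_k-g_k\|\le\|g_k\|/2$ and $\|x_k\|\le\|x_0\|$. Then $g_k^Tv_k\asymp\|v_k\|^2\asymp\|g_k\|^2$. Every $t\le c\min\{1,1/(\sigma\|x_0\|)\}$ passes (2.1), so the steps $t_k$ are bounded away from zero along the run. Strong monotonicity gives
$$0\le G(z_k)^Tv_k\le g_k^Tv_k-\tfrac b2t_k\|v_k\|^2,$$
and hence $t_k\le C$.

The point $x_k-\eta_kG(z_k)$ is the projection of $x_k$ onto the half-space $\{x:G(z_k)^T(x-z_k)\le0\}$, which contains 0. It therefore satisfies (2.2), and it lies in $\Omega$ by $(A_3)$. This proves (i).

Put $q=\|g_{k+1}\|/\|g_k\|\le C$. Since $\alpha_k\le C\varepsilon$, formulas (1.5) and (1.6) give
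$$|\lambda_{k+1}|\le C\varepsilon,\qquad \hat\beta_{k+1}=\alpha_k\frac{\|g_{k+1}\|^2}{g_k^Tv_k}\le C\varepsilon q^2.$$
This proves (ii) and closes the induction.

If $t_k=1$, then $v_{k+1}=g_{k+1}+\bar\alpha\Phi(g_{k+1},v_k)$. For the two methods, respectively,
$$\Phi(g,v)=\frac{\|g\|^2v-(g^Tv)g}{g_k^Tv},\qquad \Phi(g,v)=\frac{\|g\|^2v}{g_k^Tv}+\bar\alpha\frac{\|g\|^2\|v\|^2g}{(g_k^Tv)^2}.$$
Each $\Phi$ has derivative bounded by $C$ on the convex set $\{\|g\|\le C\|g_k\|,\ \|v-g_k\|\le\|g_k\|/2\}$. Also $\bar\alpha\Phi(g_k,\omega g_k)=(\omega-1)g_k$. Thus (iii) follows from
$$e_{k+1}=\bar\alpha[\Phi(g_{k+1},v_k)-\Phi(g_k,\omega g_k)]-(\omega-1)(g_{k+1}-g_k).$$

Finally, (2.1) gives $\|x_{k+1}-x_k\|\ge\sigma t_k^2\|v_k\|^2$. Together with (2.2), this proves (iv). ∎

Consequently, for bounded $t$,
$$G(x_k-tv_k)=(I-tA)g_k+O(\varepsilon\|g_k\|).\tag{2.3}$$
We monitor the trial step $t=1$ through
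$$y_k=G(x_k-v_k),\qquad S_k=y_k^Tv_k=g_k^T(I-A)g_k+O(\varepsilon\|g_k\|^2),\qquad s_k=\frac{S_k}{\|g_k\|^2}.$$

**Definition 2.2.** An index $k$ is *regular* if it satisfies

$(R_1)$ $\|g_k^-\|^2\le1.1(0.1+\tau)\|g_k^+\|^2$,

$(R_2)$ $\|g_k^\circ\|\le\sqrt\varepsilon\,\|g_k^+\|$,

$(R_3)$ $0<\sigma\|x_k\|\le\varepsilon$.

Assumptions $(A_1)$–$(A_3)$ remain in force in Lemmas 2.3–2.6.

**Lemma 2.3.** *Under $(R_3)$, the step $t=\rho$ passes (2.1). If $k$ is regular, then $t_k\in\{1,\rho\}$ and*
$$\|G(z_k)\|\asymp\|y_k\|\asymp\|g_k\|\asymp\|g_k^+\|.$$
*In that case $t_k=1$ exactly when $s_k\ge\delta_k$, for a number $\delta_k\asymp\sigma\|x_k\|$.*

*Proof.* At $t=\rho$, the left side of (2.1) is at least $(\chi-C\varepsilon)\|g_k\|^2$ and the right side is at most $C\varepsilon\|g_k\|^2$.

If $k$ is regular, the left side at $t=10/9$ is at most
$$\|g_k^-\|^2-\tfrac{10}9(0.1+\tau)\|g_k^+\|^2+C\varepsilon\|g_k^+\|^2<0.$$
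By monotonicity it is negative for all larger $t$ as well. The norm estimates follow from (2.3), since $1-a$ and $1-\rho a$ are nonzero. For the last claim, take $\delta_k=\sigma\|y_k\|\|v_k\|^2/\|g_k\|^2$. ∎

The next lemma shows that the step $t=1$ contracts its own slack $S_k$ without changing its sign, up to an error caused by the CD term.

**Lemma 2.4.** *Let $k$ be regular and $t_k=1$. Then $k+1$ is regular, $\|g_{k+1}^+\|\ge\|g_k^+\|$, and*
$$\|e_{k+1}\|\le C\varepsilon(\|e_k\|+S_k/\|g_k\|),\tag{2.4}$$
$$S_{k+1}=\mu_kS_k+O(\varepsilon S_k+\|e_k\|\|g_k\|),\qquad \tfrac34\le\mu_k\le1-b.\tag{2.5}$$

*Proof.* We drop the index $k$ and write $\Delta$ for increments. Here $\eta=S/\|y\|^2\asymp s$.

The inequality $1-\nu\le\frac98(1-\nu)^2$ holds for $\nu<h$ and for $\nu=a$. By $(R_2)$, the other eigenvalues contribute $O(\varepsilon\|g\|^2)$ to any quadratic form in $g$ that we use. Hence $\eta\le\frac98+C\varepsilon\le1.2$.

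Since $\Delta x=-\eta y$, we have
$$\Delta g=-\eta Ay+O(\varepsilon\eta\|g\|).\tag{2.6}$$
With Lemma 2.1(iii), this gives (2.4). It also gives
$$g_{k+1}=\varphi(A)g+O(\varepsilon\eta\|g\|),\qquad \varphi(\nu)=1-\eta\nu(1-\nu).$$
Now $\varphi(a)=1+a\tau\eta$, and $0<\varphi(\nu)\le\varphi(a)-c\eta$ for every other eigenvalue $\nu$. Thus $\|g^+\|$ does not decrease. Each of the ratios $r=\|g^-\|/\|g^+\|$ and $r=\|g^\circ\|/\|g^+\|$ is replaced by at most $(1-c\eta)r+C\varepsilon\eta$. This preserves $(R_1)$ and $(R_2)$, and (2.2) preserves $(R_3)$.

Put $E=\varepsilon\eta\|g\|+\|e_k\|$. From $\Delta v=\omega\Delta g+e_{k+1}-e_k$, (2.4), (2.6) and $(A_2)$, we obtain
$$\Delta v=-\eta Ay+O(E),\qquad \Delta y=-\eta A(I-A)y+O(E).$$
Since $(I-A)v=y+O(\varepsilon\|g\|)$, it follows that
$$\Delta S=\Delta y^Tv+y^T\Delta v+\Delta y^T\Delta v=-2\eta\,y^TAy+\eta^2y^TA^2(I-A)y+O(E\|g\|).$$
This is (2.5) with
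$$\mu_k=1-\frac{y^TA\,[2I-\eta A(I-A)]\,y}{\|y\|^2}.$$
The eigenvalues of the bracket lie in $[1,2.15]$, so $\mu_k\le1-b$.

For the lower bound, use the identity
$$(\nu-\tfrac19)(1-\nu)^2+\tau(1-h)(1-\nu)=-(1-\nu)(h-\nu)(a-\nu).$$
Its right side is nonpositive for $\nu<h$ and for $\nu=a$. Summing against the spectral weights of $g$ and using $S>0$ gives $y^TAy\le(\frac19+C\varepsilon)\|y\|^2$. Hence $\mu_k\ge1-2.15/9-C\varepsilon\ge\frac34$. ∎

We turn to shorter steps. If $t=t_k\le\rho$, put
$$B=I-tA,\qquad \xi=\frac{g_k^TBg_k}{\|Bg_k\|^2}\in\Big[1,\frac1{1-ta}\Big],\qquad \psi(\nu)=1-\xi t\nu(1-t\nu).$$
By (2.3),
$$\eta_k=t(\xi+O(\varepsilon)),\qquad g_{k+1}=\psi(A)g_k+O(\varepsilon\|g_k\|).\tag{2.7}$$
Moreover,
$$\psi(a)\ge\chi,\qquad \psi(\nu)-\psi(a)=\xi t(a-\nu)\big(1-t(a+\nu)\big).\tag{2.8}$$
Thus $\psi(a)\le\psi(\nu)\le1$ for $\nu<h$. When $t=\rho$, the difference in (2.8) equals $\xi\rho^2(a-\nu)(h-\nu)$.

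**Lemma 2.5.** *Suppose that $(R_2)$ and $(R_3)$ hold at $k$, and that $t_k=\rho$.*

*(i) Condition $(R_1)$ holds at $k$ and at $k+1$, and $c\|x_k\|\le\|x_{k+1}\|\le(1-c)\|x_k\|$.*

*(ii) If also $s_k\ge-\sqrt\varepsilon$, then $k+1$ is regular and $s_{k+1}\ge c_0$, where $c_0\in(0,0.05]$ depends only on $A$.*

*Proof.* (i) Write $g=g_k$ and $p=\|g^-\|^2/\|g^+\|^2$. The step $t=1$ was rejected, so $s_k\le C\varepsilon$. Hence $(1-h-C\varepsilon)p\le\tau+C\varepsilon$, and so $p\le9\tau/8$. This implies $(R_1)$ at $k$.

Deleting $g^\circ$ changes $\xi$ by $O(\varepsilon)$, so we first estimate $\psi(a)$ with $g^\circ=0$. Put $Q=\|Bg^-\|^2/\|g^+\|^2$. The eigenvalues of $B$ on the low block exceed $1-\chi>0.9$. Therefore $Q\ge0.81p$ and
$$\xi\le\frac{\chi+Q/(1-\chi)}{\chi^2+Q},\qquad \psi(a)=1-\xi\chi(1-\chi)\ge\frac{\chi^3+0.9Q}{\chi^2+Q}.$$
Using $\chi^3+0.9Q\ge2\sqrt{0.729\chi^3p}$, we get
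$$\frac{\sqrt p}{\psi(a)}\le\frac{\sqrt\chi}{2\sqrt{0.729}}+\frac{\sqrt p}{0.9}\le0.59\sqrt\chi+1.18\sqrt\tau.$$
By the Cauchy–Schwarz inequality, the square of the right side is at most
$$\Big(0.59^2+\frac{1.18^2}{1.9}\Big)(\chi+1.9\tau)<1.09(0.1+\tau).$$
The gap between 1.09 and 1.1 absorbs the $O(\varepsilon)$ errors, including those in (2.7). So $(R_1)$ holds at $k+1$.

The lower bound on $\|x_{k+1}\|$ follows from $\psi(a)\ge\chi$. The upper bound follows from (2.2), since $\|x_{k+1}-x_k\|=\eta_k\|G(z_k)\|\ge c\|x_k\|$.

(ii) Now $g^T(I-A)g=O(\sqrt\varepsilon\|g\|^2)$, which forces $\|g^-\|\ge c\|g\|$. By (2.8), $\psi(\nu)\ge\psi(a)+c$ for every eigenvalue $\nu<h$. Hence
$$S_{k+1}\ge\psi(a)^2g^T(I-A)g+c\|g^-\|^2-C\varepsilon\|g\|^2\ge c\|g\|^2.$$
This gives $s_{k+1}\ge c_0$.

It remains to check $(R_2)$. The polynomial
$$(h-\nu)(a-\nu)=(1-\nu)^2+(\tau-1+h)(1-\nu)-\tau(1-h)$$
is nonnegative for $\nu<h$ and for $\nu=a$. Therefore
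$$\|(I-A)g\|^2\ge\big(\tau(1-h)-C\sqrt\varepsilon\big)\|g\|^2.$$
Since $B=0.1I+0.9(I-A)$ and $\tau(1-h)>0.08/9$, we obtain
$$\xi\le\frac{0.1}{0.01+0.0072}+C\sqrt\varepsilon\le5.85.$$
For an eigenvalue $\nu\in(h,a)$, this yields
$$\psi(\nu)+\psi(a)\ge2-5.85(0.25+0.09)>0.01.$$
Also $\psi(\nu)\le\psi(a)-c$ by (2.8). Thus $|\psi(\nu)|\le\psi(a)-c$. The ratio $r=\|g^\circ\|/\|g^+\|$ is therefore replaced by at most $(1-c)r+C\varepsilon\le\sqrt\varepsilon$. ∎

Call an index $j$ *initial* if it is regular and $s_j\ge c_0$.

**Lemma 2.6.** *Let $j$ be initial. Then there is an initial index $j'>j$, with all indices between them regular, such that*
$$j'-j\asymp\ln\frac1{\sigma\|x_j\|},\qquad c\|x_j\|\le\|x_{j'}\|\le(1-c)\|x_j\|.$$

*Proof.* Consider the condition
$$k\text{ is regular},\qquad S_k>0,\qquad \|e_k\|\|g_k\|\le\sqrt\varepsilon\,S_k.\tag{2.9}$$
It holds at $k=j$ by Lemma 2.1(ii). Suppose it holds at $k$ and that $t_k=1$. Then Lemma 2.4 gives
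$$0.7S_k\le S_{k+1}\le(1-b/2)S_k,\qquad \|e_{k+1}\|\|g_{k+1}\|\le C\varepsilon S_k\le\sqrt\varepsilon\,S_{k+1}.$$
So (2.9) persists for as long as the steps equal 1.

During this phase $\|g_k^+\|$ does not decrease and $\|x_k\|$ does not increase. Hence $\|x_k\|\asymp\|x_j\|$, and
$$c\,0.7^{\,i}\le s_{j+i}\le C(1-b/2)^i,\qquad \delta_{j+i}\asymp\sigma\|x_j\|\le\varepsilon.$$
By Lemma 2.3, the phase ends at the first $N$ with $s_{j+N}<\delta_{j+N}$. Therefore $N\asymp\ln(1/(\sigma\|x_j\|))$.

At that index $t_{j+N}=\rho$ and $s_{j+N}>0$. Lemma 2.5 shows that $j'=j+N+1$ has the stated properties. ∎

**Theorem 2.7.** *Let $A$ satisfy $(A_1)$. There are $\varepsilon,c,C>0$ and a nonempty open cone $\mathcal K$, all depending only on $A$, with the following property. Suppose that $(A_2)$ and $(A_3)$ hold, that $x_0-x^*\in\mathcal K$, and that $\sigma\|x_0-x^*\|\le\varepsilon$. Put $\ell=\ln(1/(\sigma\|x_0-x^*\|))$.*

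*Then the runs of M3TCD1 and M3TCD2 are infinite. For $R\ge C$, the first index $K(R)$ with $\|x_k-x^*\|\le \exp(-R)\|x_0-x^*\|$ satisfies*
$$cR(R+\ell)\le K(R)\le CR(R+\ell).\tag{2.10}$$
*In particular, for all large $k$,*
$$\exp(-C\sqrt k)\le\|x_k-x^*\|\le\exp(-c\sqrt k).\tag{2.11}$$

*Proof.* Choose a unit vector $u=u^++u^-$, with $u^-$ in the eigenspace of $b$ and $\|u^-\|^2=(0.1+\tau)\|u^+\|^2$. Then
$$u^T(I-A)u=\frac{(1-b)(0.1+\tau)-\tau}{1.1+\tau}>0.06.$$
Let $\mathcal K$ consist of those $x\ne0$ for which $Ax/\|Ax\|$ is at distance less than $\sqrt\varepsilon/2$ from $u$. Since $g_0=Ax_0+O(\varepsilon\|x_0\|)$, the index 0 is initial.

Lemma 2.6 now produces initial indices $0=j_0<j_1<\cdots$ with
$$\ln\frac{\|x_0\|}{\|x_{j_i}\|}\asymp i,\qquad j_{i+1}-j_i\asymp\ell+i.$$
Hence $j_i\asymp i(\ell+i)$. Since $\|x_k\|$ is decreasing, (2.10) and (2.11) follow. ∎

At regular indices, both $\|F(x_k)\|$ and $\|F(z_k)\|$ are of order $\|x_k-x^*\|/\bar\alpha$. With the stopping tests of [1], these runs therefore take $\Theta(\ln^2(1/Tol))$ iterations as $Tol\to0$.

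One more assumption removes the restriction to a cone.

$(A_4)$ The matrix $A$ has no eigenvalue in $(h,a)$, and none of its eigenvalues is an integer power of $\rho$. The components $G(x)^+$ and $G(x)^-$ depend only on $x^+$ and $x^-$, respectively.

The last requirement holds for $G(x)=A(x-x^*)$. It also holds for coordinatewise separable $G$ when $A$ is diagonal.

**Theorem 2.8.** *Suppose that $(A_1)$–$(A_4)$ hold, with $\varepsilon$ small enough in terms of $A$. Let $x_0$ be any point with $(x_0-x^*)^+\ne0$ and $(x_0-x^*)^-\ne0$. Then the runs of M3TCD1 and M3TCD2 are infinite and satisfy (2.11) for all large $k$.*

*Proof.* We first prove by induction that, for both signs,
$$x_k^\pm\ne0,\qquad \|v_k^\pm-g_k^\pm\|\le\sqrt\varepsilon\,\|g_k^\pm\|.\tag{2.12}$$
This is clear for $k=0$. Assume it at $k$, and write $t=t_k$ and $Y=G(z_k)$. By $(A_4)$, the estimate $(A_2)$ holds in each block separately. Therefore
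$$z_k^\pm=(I-tA)x_k^\pm+O(\sqrt\varepsilon\|x_k^\pm\|),\qquad Y^\pm=(I-tA)Ax_k^\pm+O(\sqrt\varepsilon\|x_k^\pm\|).$$
No eigenvalue is a power of $\rho$, so $\|z_k^\pm\|\ge c\|x_k^\pm\|$. In particular, $Y\ne0$.

If $t\le\rho$, the formula for $\eta_k$ in (2.7) gives
$$x_{k+1}^\pm=\psi(A)x_k^\pm+O(\sqrt\varepsilon\|x_k^\pm\|).\tag{2.13}$$
By (2.8), $\|x_{k+1}^\pm\|\ge c\|x_k^\pm\|$.

If $t\ge1$, then $1-ta\le-\tau$, so $(Y^+)^Tx_k^+<0$ and $(Y^+)^Tv_k^+<0$. The first inequality gives $\|x_{k+1}^+\|\ge\|x_k^+\|$. The second gives $\eta_k\|Y^-\|^2\le t(Y^-)^Tv_k^-$, that is,
$$(Y^-)^T(x_{k+1}^--z_k^-)\ge0.\tag{2.14}$$
Since $(Y^-)^Tz_k^-\ge\frac b2\|z_k^-\|^2$ and $\|Y^-\|\le2\|z_k^-\|$, we get $\|x_{k+1}^-\|\ge c\|x_k^-\|$.

In both cases $\|v_k^\pm\|\le C\|g_{k+1}^\pm\|$. The recurrence in Lemma 2.1(ii) now yields (2.12) at $k+1$.

The run is thus infinite, and $x_k\to0$. Condition $(R_3)$ holds eventually, and $(R_2)$ holds trivially. A step with $t_k\ge1$ does not decrease $\|x_k^+\|>0$. By Lemma 2.3, it follows that $t_k=\rho$ infinitely often. Lemmas 2.3, 2.4 and 2.5(i) then show that all sufficiently large indices are regular.

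By (2.8) and (2.13), a step with $t_k=\rho$ multiplies $\|x_k^-\|/\|x_k^+\|$ by at least $1+c$. This ratio is bounded at regular indices, so $t_k=1$ infinitely often as well.

Choose a large $k$ with $t_k=1$ and $t_{k+1}=\rho$. By (2.5) and Lemma 2.1(ii), $s_{k+1}\ge-C\varepsilon\ge-\sqrt\varepsilon$. By Lemma 2.5(ii), the index $k+2$ is initial. Applying Lemma 2.6 repeatedly, as in the proof of Theorem 2.7, gives (2.11). ∎

The *lower logarithmic density* of a set $Z\subset(0,\infty)$ is
$$\liminf_{T\to\infty}\frac1{\ln T}\int_{Z\cap[1,T]}\frac{d\theta}\theta.$$

**Corollary 2.9.** *Let $H$ be continuous and monotone on $\mathbb R^n$, and continuously differentiable near a zero $x^*\in\operatorname{int}\Omega$. Suppose that $J=H'(x^*)$ is symmetric positive definite with condition number $\kappa\ge10$. Then there is a set $Z$ of lower logarithmic density at least*
$$D(\kappa)=1-\frac{\ln\big(1.01(1+1/\kappa)\big)}{\ln(10/9)}$$
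*with the following property. For each $\theta\in Z$, both methods applied to $F=\theta H$ have error $\exp(-\Theta(\sqrt k))$ from a nonempty open set of starting points.*

Note that $D(100)>0.81$, and that $D(\kappa)$ increases to a limit above 0.90.

*Proof.* Put $A_a=aJ/\|J\|$. This matrix satisfies $(A_1)$ for all but finitely many $a$ in the interval $[1.01,\frac{10\kappa}{9(\kappa+1)})$. The interval has logarithmic length $D(\kappa)\ln(10/9)$.

Let $U$ be a compact set of such admissible values. Cover it by finitely many intervals with centres $a_i\in U$ and radii $\varepsilon_i/2$, where Theorem 2.7 supplies $\varepsilon_i$ for $A_{a_i}$. Suppose that $\theta\gamma\rho^m\|J\|\in U$, with $m$ so large that $\gamma\rho^m\le\min_i\varepsilon_i$. Then, for some $i$ and $A=A_{a_i}$, the map $G=\gamma\rho^m\theta H$ satisfies $(A_2)$ on a closed ball $\mathcal B\subset\Omega$ centred at $x^*=0$.

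The map $\tilde G(x)=Ax+(G-A)(P_{\mathcal B}x)$ satisfies $(A_2)$ everywhere, so Theorem 2.7 applies to it. If $x_0\in\mathcal K$ is small, all trial points with $t\le10/9$ lie in $\mathcal B$, where $G=\tilde G$. The left side of (2.1) is negative at $t=10/9$, so monotonicity rejects all larger steps for both maps. The two runs therefore coincide.

These values of $\theta$ form a set of density $\frac1{\ln(10/9)}\int_Uda/a$. To finish, take the union over a sequence of sets $U$ that exhausts the admissible values. ∎

**Remark 2.10.** The factor $\|F(z_k)\|$ in (1.4) is responsible for the loss. Under $(A_1)$–$(A_3)$ with the test (1.3) instead, Lemma 2.1(i) and (ii) remain valid and the steps stay bounded away from zero. Hence
$$\|x_{k+1}-x_k\|\ge\frac{\sigma\|w_k\|^2}{\|F(z_k)\|}\ge c'\|x_k-x^*\|$$
for some $c'>0$ independent of $k$, and (2.2) gives Q-linear convergence. This is the standard argument of [8, 9]. Our theorems show that it cannot be extended to a clipping interval whose lower end is zero.

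## 3. Test problems

The following are consequences of the theorems; no numerical experiments are reported. We use the parameters $\gamma=1$, $\rho=0.9$ and $\sigma=10^{-4}$ of [1].

**Problem 1.** Let
$$F(x)=0.9^{-m}(1.05x_1,\ 0.0105x_2),\qquad \Omega=\mathbb R^2.$$
For all large $m$, Theorem 2.8 gives the rate (2.11) from every point off the coordinate axes.

The same holds for $\Omega=\mathbb R^2_+$ and every positive $x_0$, because the unconstrained run stays positive. For $t_k\le\rho$ this follows from (2.13). For $t_k\ge1$ the first coordinate increases. Also $Y^-v_k^->0$, so $Y^->0$ and $z_k^->0$. Then (2.14) gives $x_{k+1}^-\ge z_k^->0$.

**Problem 2.** Let
$$F_i(x)=0.9^{-m}(a_ix_i+\epsilon_i\sin|x_i|),\qquad \Omega=\mathbb R^n,\quad n\ge2.$$
Here $a_1=1.05$, and $a_2,\dots,a_n\in(0,0.06]$ are not powers of 0.9. For small $|\epsilon_i|$ and large $m$, Theorem 2.8 applies to this nonsmooth problem. It covers every starting point whose first coordinate and at least one other coordinate are nonzero.

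**Problem 3.** Let $H_i(x)=i(\exp(x_i)-1)$ on $\Omega=\mathbb R^n$. This is a weighted, unconstrained version of Problem 5 of [1]. Here $\kappa=n$, so for $n\ge100$ Corollary 2.9 gives a set of scales of density above 0.81.

By contrast, Problems 1, 5 and 7 of [1] have condition numbers 2, 1 and 1 at the solution, while $(A_1)$ requires a condition number above 9.

## 4. Conclusions

With backtracking factor 0.9, the convergence theorem of [1] for M3TCD1 and M3TCD2 cannot be strengthened to a linear rate by assuming smoothness, strong monotonicity, symmetry or linearity. Nor does it help to discard a null set of matrices and starting points. On the open sets found here, the error is exactly $\exp(-\Theta(\sqrt k))$.

The results have three limitations. We have not computed $\varepsilon$, so the required size of $F$ is not explicit. When $A$ has eigenvalues in $(h,a)$, we obtain an open set of slow starting points, but not almost all of them. Finally, the extra term of M3TCD3 rescales its direction by a factor depending on the residual. This moves the effective grid, and our argument does not apply to that method.
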